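\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\epsilon}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Randomized $0.835$-Approximation Algorithm for the Maximum Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
An instance of the symmetric Maximum Traveling Salesman Problem (Max TSP) is a complete undirected graph $G=(V,E)$ on $n$ vertices with nonnegative rational edge weights $w$. The task is to find a heaviest tour, that is, a heaviest cycle through all the vertices. We write $opt$ for its weight.

Fisher, Nemhauser and Wolsey \cite{FNW} obtained the ratio $\frac23$ by opening the cycles of a maximum weight cycle cover. Serdyukov \cite{Ser} reached $\frac34$ by combining this cover with a matching. Hassin and Rubinstein \cite{HR} gave a randomized algorithm with expected ratio arbitrarily close to $\frac{25}{33}$, and Chen, Okamoto and Wang \cite{COW} a deterministic one with ratio $\frac{61}{81}$. Paluch, Mucha and Madry \cite{PMM} achieved $\frac79$ by coloring a heavy $4$-regular multigraph. The best published ratio that we know of is $\frac45$, due to Dudycz, Marcinkowski, Paluch and Rybicki \cite{DMPR}.

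{\bf Related work}
For directed graphs, Kaplan, Lewenstein, Shafrir and Sviridenko \cite{KLSS} obtained $\frac23$ by rounding a linear program, and Paluch \cite{Pal} gave $\frac7{10}$. For symmetric weights with the triangle inequality, Kowalik and Mucha \cite{KM} gave a deterministic $\frac78$-approximation. Approximation schemes have recently been found for weighted triangle-free $2$-matchings \cite{BGKN} and for unweighted $2$-matchings without triangles and squares \cite{NT}.

{\bf Our results}
We prove the following.

\begin{theorem}\label{main}
There is a randomized polynomial-time algorithm for symmetric Max TSP with nonnegative weights that returns a tour of expected weight at least $0.835\,opt$.
\end{theorem}

The constant is larger than $\frac56$. That value would result from splitting two maximum cycle covers and a maximum matching into three collections of paths without any loss, which is the starting point of \cite{DMPR}. It would also result from opening a maximum cycle cover with no cycle shorter than six. Unlike the algorithms of \cite{PMM,DMPR}, ours is randomized (it tosses coins of rational bias), solves a linear program, and is not claimed to run in time $O(n^3)$.

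For $S\subseteq V$ let $E(S)$ be the set of edges inside $S$. We consider vectors $x\ge0$ on the edges that satisfy
\begin{equation}\label{small}
x(E(S))\le |S|-1\quad(|S|=2,3),\qquad x(E(S))\le |S|-\tfrac12\quad(|S|=4,5,6).
\end{equation}
A set for which equality holds is {\bf tight}. A {\bf linear forest} is a collection of vertex-disjoint paths. The {\bf deficit} of a vertex in a random linear forest is $2$ minus its expected degree.

\begin{theorem}\label{round}
Let $x\ge0$ satisfy (\ref{small}) and have degree $2$ at every vertex. Then there is a random linear forest $F$ such that
\begin{itemize}
\item[(F1)] every vertex has deficit at most $0.33$;
\item[(F2)] $\mathbb E|F\cap E(S)|\ge0.835(|S|-1)$ for every tight pair or triple $S$;
\item[(F3)] $\Pr[e\in F]\le\frac53x_e$ for every edge $e$.
\end{itemize}
For rational $x$ and $w$, a linear forest of expected weight at least $\mathbb E\,w(F)$ can be found in randomized polynomial time.
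\end{theorem}

Section \ref{upper} derives Theorem \ref{main} from Theorem \ref{round} by duality. In Section \ref{walk} a random walk makes $x$ half-integral. Whenever a small set is about to separate from the rest, we shrink it to a node of degree one, through which no cycle can pass. Sections \ref{extract} and \ref{triangles} round the half-integral vector, and the Appendix restores the shrunken sets. Most of the work goes into pushing the deficits strictly below $\frac13$.

Several ingredients are borrowed. Rounding a linear program with constraints on short cycles follows \cite{KLSS}. The walk is a form of dependent rounding \cite{GKPS}. Lemma \ref{vertex} combines Balinski's half-integrality argument \cite{Bal} with a triangle gadget like that of \cite{PMM}. Attaching a short cycle by a single edge goes back to Papadimitriou and Yannakakis \cite{PY}, and edges that cannot lie on a cycle are central to \cite{DMPR}.

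\section{Upper bound}\label{upper}
Instances with $n\le6$ are solved by enumeration. Otherwise we maximize $w\cdot x$ over the vectors $x\ge0$ that satisfy (\ref{small}) and have degree at most $2$ at every vertex. Let $\pi_v\ge0$ and $y_S\ge0$ be optimal dual variables. Then
\[
w(uv)\le\pi_u+\pi_v+\sum_{S\ni u,v}y_S,
\]
with equality if $x_{uv}>0$. A tour has at most $|S|-1$ edges inside each set of (\ref{small}), so
\begin{equation}\label{bound}
opt\le2\sum_v\pi_v+\sum_Sy_S(|S|-1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We first make all degrees equal to $2$. Add $n+61$ new vertices, with edges of weight $0$. Spread the missing degree of each old vertex evenly over the new ones, and complete the degrees of the new vertices by a uniform value on the edges among them. Every new edge has value at most $\frac1{30}$. A set of at most six vertices spans new edges of total value at most $\frac12$, and $j\ge1$ old vertices in it span at most $j-\frac12$. Hence (\ref{small}) still holds.

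Apply Theorem \ref{round}. The edges leaving a tight set $S$ with $4\le|S|\le6$ have total value $1$. By (F1) and (F3),
\[
2\,\mathbb E|F\cap E(S)|\ge1.67|S|-\tfrac53\ge1.67(|S|-1).
\]
So the inequality of (F2) holds whenever $y_S>0$. By (F3), $F$ uses only edges of positive value, and no such new edge meets a vertex with $\pi_v>0$. Therefore
\[
\mathbb E\,w(F)=\sum_v\pi_v\,\mathbb E\deg_F(v)+\sum_Sy_S\,\mathbb E|F\cap E(S)|\ge0.835\,opt
\]
by (\ref{bound}). Delete the new vertices from the computed forest and patch its paths into a tour.
\end{proof}

From now on $x$ is as in Theorem \ref{round}, and $d(S)$ is the total value of the edges leaving $S$. Conditions (\ref{small}) say that $d(S)\ge2$ for $1\le|S|\le3$ and $d(S)\ge1$ for $4\le|S|\le6$.

\section{Reaching a half-integral vector}\label{walk}
We will shrink disjoint vertex sets to single nodes, called {\bf buds}, keeping parallel edges. The other nodes are {\bf ordinary}. A bud is either {\bf simple} or a {\bf cluster}. For such a graph let $Q$ be the polytope given by these conditions:
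\begin{itemize}
\item $0\le x\le1$;
\item the degree is $2$ at an ordinary vertex, $1$ at a simple bud, and at most $1$ at a cluster;
\item $x(E(T))\le2$ for every triple $T$ of ordinary vertices.
\end{itemize}
Edges of value $1$ and $\frac12$ are called $1$-edges and $\frac12$-edges.

\subsection{Extreme points}
Let $x$ be half-integral. Let $N$ be a path of $1$-edges with ends $u\ne v$, and let $up$ and $vp$ be $\frac12$-edges. To {\bf fold} $N$ is to shrink it to a new ordinary vertex $m$ and to replace $up,vp$ by one $1$-edge $mp$.

An edge set of degree at most $2$ at $m$ can be {\bf unfolded}. We add all of $N$. If $mp$ is present, we replace it by $up$ or $vp$ so that $u$ and $v$ get degree at most $2$. This choice is forced if $m$ has a second edge, and free otherwise. Unfolding creates no new cycle, and the deficits of $u$ and $v$ add up to that of $m$.

\begin{lemma}\label{vertex}
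Every extreme point $x$ of $Q$ is half-integral. After folding some single edges, its $\frac12$-edges form node-disjoint odd cycles of length at least $3$.
\end{lemma}
\begin{proof}
Take a maximal family $\mathcal T$ of disjoint tight triples of ordinary vertices. For $T=\{a,b,c\}\in\mathcal T$ let $d_a$ be the value of the edges that leave $T$ at $a$. Tightness of $T$ gives $d_a=x_{bc}\le1$ and $d_a+d_b+d_c=2$. A triple meeting $T$ in $\{a\}$ spans at most $d_a+1\le2$. A triple meeting it in $\{a,b\}$ spans at most $x_{ab}+d_a+d_b=2$. So $x$ remains extreme if we replace the triple constraints by the equations for $\mathcal T$.

For each $T\in\mathcal T$, replace $E(T)$ by a new node $s$ with $x_{sa}=1-x_{bc}$, $x_{sb}=1-x_{ac}$ and $x_{sc}=1-x_{ab}$, and require degree $1$ at $a,b,c,s$. This affine bijection leaves only bounds and integral degree constraints. A node with a tight degree constraint meets no fractional edge or at least two. The incidence vectors of the fractional edges on these nodes are linearly independent. By counting, the fractional edges form disjoint cycles on such nodes. The cycles are odd by independence, so all their values are $\frac12$.

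If $sa$ and $sb$ are $\frac12$-edges, then $x_{ab}=1$ and $x_{ac}=x_{bc}=\frac12$, and we fold $ab$. This replaces the three nodes $a,s,b$ of a cycle by one. The length stays at least $3$, because these node triples are disjoint and $a,b$ are not adjacent in the auxiliary graph.
\end{proof}

We call these odd cycles {\bf rings} and their nodes {\bf ports}. A ring is a {\bf triangle} or is {\bf long}. An ordinary port has exactly one $1$-edge, its {\bf tooth}. A {\bf block} is a component of the graph of $1$-edges; a bud on a ring is a block by itself. A block has at most two ports, and if it has two, they are {\bf partners} and the block contains no bud.

\begin{definition}
A set $R$ of ordinary vertices is a {\bf knot} if $2x$ restricted to $E(R)$ is the sum of a Hamiltonian cycle $C$ of $R$ and a Hamiltonian path $P$ of $R$. We write $u,v$ for the ends of $P$.
\end{definition}

The edges of positive value leaving a knot are two $\frac12$-edges, one at $u$ and one at $v$. If two partners are adjacent on a ring, their block is a knot. A {\bf twist} consists of six consecutive ports $1,\dots,6$ of a ring such that $i$ and $i+3$ are partners for $i=1,2,3$. Its three blocks form a knot, in which $C$ uses the edges $12,34,56$ and $P$ uses $23,45$.

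A knot remains a knot when a fold is undone. Indeed, if it contains $m$, then $mp$ lies in both $C$ and $P$. One $\frac12$-edge of $m$ lies in $C$, and the other lies in $P$ or leaves the knot. So $C$ and $P$ (with the two leaving edges) unfold $mp$ in opposite ways. In the unfolded graph a knot has $d(R)=1$, and hence at least four vertices.

\begin{fact}\label{cross}
In the unfolded graph, a tight pair or triple of ordinary vertices that meets a knot lies inside it.
\end{fact}
\begin{proof}
No $1$-edge leaves the knot. So a counterexample is a triple that contains both leaving edges and has $x_{uv}=1$. But then $uv\in P$, which is impossible as $P$ has at least four vertices.
\end{proof}

The {\bf reduction} of an extreme point starts with the folds of Lemma \ref{vertex} and repeats the following step. If there are adjacent partners or a twist, it reports the corresponding knot of the unfolded graph and stops. Otherwise, if two partners are at distance $2$ on a ring, it folds their block, which shortens a long ring by two. If neither case applies, it stops with a {\bf reduced graph}. In a reduced graph any three consecutive ports of a ring lie in different blocks, and there is no twist.

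\subsection{The random walk}
A simple bud with four vertices is a {\bf square}, and one with more vertices is {\bf large}. Squares and clusters are {\bf stiff}. Starting with no buds, we repeatedly perform the first step that applies.
\begin{enumerate}
\item If the edges between some three stiff buds have total value at least $1.46$, shrink these three {\bf members} to a cluster.
\item If some set of four to six ordinary vertices is tight, shrink an inclusion-minimal such set to a simple bud.
\item If $x$ is not extreme in $Q$, take a line through $x$ in its minimal face. Follow it in both directions until a new constraint of $Q$ becomes tight or step 1 or 2 applies. Move to one of the two points at random, so that the expected new point is $x$.
\item Run the reduction on a copy. If it reports a knot, shrink the knot to a simple bud. Otherwise stop.
\end{enumerate}
An edge that disappears inside a bud keeps its value from then on.

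\begin{lemma}\label{walklemma}
The walk takes polynomial time, every $x_e$ is a martingale, and (\ref{small}) always holds for sets of ordinary vertices. Moreover:
\begin{itemize}
\item[(a)] An initially tight pair or triple stays tight. It ends inside one simple bud or consists of ordinary vertices to the end.
\item[(b)] A new cluster has degree at most $0.08$. The value between its members exceeds $1.46$ only if one of them is a square created in the preceding step.
\item[(c)] No triangle of the final reduced graph consists of three stiff buds.
\end{itemize}
\end{lemma}
\begin{proof}
There are $O(n)$ shrinkings, and each move lowers the dimension of the face or is followed by a shrinking. Directions can be taken to be integer vectors of polynomial length, so each move adds polynomially many bits to a common denominator of $x$. The next two claims hold by construction.

(a) Moves stay in the minimal face. For step 4 use Fact \ref{cross}. Suppose that step 2 shrinks $S$, and that a tight pair or triple $T$ meets $S$ and is not contained in it. Then $d(S\setminus T)+d(T\setminus S)\le d(S)+d(T)=3$. So $d(S\setminus T)\le1$, contrary to (\ref{small}) or to the minimality of $S$.

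(b) The degree is at most $3-2\cdot1.46$. A new cluster and two other buds therefore span at most $1.04$. Moves stop at $1.46$, so only a new square can cause an excess, and it is put into a cluster at once.

(c) Otherwise step 1 would apply.
\end{proof}

\section{Extracting a linear forest}\label{extract}
In this section and the next we fix the outcome of the walk and work in the reduced graph. An edge is {\bf active} if it lies on a long ring or joins two ordinary ports of a triangle.

We take all $1$-edges and insert the blocks in uniformly random order. An active edge is decided when the later of its two blocks, say $N$, is inserted. It is {\bf available} if its port in the earlier block has no selected edge yet. Two available edges {\bf conflict} if they meet $N$ in the same port or lead to the same component of the graph built so far.

Such a component is a path of blocks, so it has at most two unused ports. Each of them sends at most one edge to $N$, because the graph is reduced. The conflict graph is thus a union of two matchings, and so it is bipartite. We select one side of a bipartition by a fair coin. This closes no cycle and uses every port at most once.

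\begin{fact}\label{coin}
Given the order and all earlier coins, an available edge is selected with probability exactly $\frac12$. Hence, given the order, each active edge is selected with probability between $\frac14$ and $\frac12$.
\end{fact}

\begin{lemma}\label{long}
Each edge of a long ring is selected with probability between $\frac13$ and $\frac38$, and with probability at least $\frac13+\frac1{128}>0.34$ if it meets a bud. Each port of a long ring is used with probability at least $\frac23+\frac1{64}$.
\end{lemma}
\begin{proof}
Let $t,s,r,r'$ be consecutive ports, and write $<$ for the order of their blocks. Let $a(e)$ be the probability of selecting $e$ given the order. Suppose that $s<t$. There are three equally likely cases.
\begin{itemize}
\item If $s<t<r$, then $a(st)=\frac12$.
\item If $s<r<t$, then $a(rs)=\frac12$ and $a(st)=\frac14$.
\item If $r<s<t$, then $a(st)=\frac12(1-a(rs))\in[\frac14,\frac38]$.
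\end{itemize}
The case $t<s$ is symmetric, and the bounds $\frac13$ and $\frac38$ follow.

Call the window $(t,s,r,r')$ good if $t$ and $r'$ are not partners. Then each of the orders $r<r'<s<t$ and $r'<r<s<t$ has probability $\frac1{24}$. In the first, $a(rs)=\frac14$ and $a(st)=\frac38$. In the second, $a(rs)\le\frac38$ and $a(st)\ge\frac5{16}$. So a good window adds $\frac1{24}(\frac18+\frac1{16})=\frac1{128}$ to the lower bound for $st$. A bud has no partner, so a window that starts at a bud is good.

Number the ports cyclically. The two edges at port $0$ have four windows, with ends $\{-3,0\}$, $\{-2,1\}$, $\{-1,2\}$ and $\{0,3\}$. The first and the last are not both bad, since the ring is odd and port $0$ has at most one partner. Three bad windows would therefore form a twist. So at least two are good.
\end{proof}

\begin{fact}\label{order}
Let $g,g'$ be active edges that do not meet the block $N$ and do not join the same two blocks. With probability at least $\frac16$, $N$ comes after all their blocks and $g,g'$ are decided in different steps.
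\end{fact}
\begin{proof}
The probability is $\frac15$ if $g,g'$ share no block, and $\frac14\cdot\frac23$ if they share one.
\end{proof}

A triangle is {\bf bare} if it has no bud and {\bf crowded} if it has at least two. A port $q$ of a long ring is {\bf loaded} if its tooth ends on a crowded triangle. No cycle will pass through such a port, so we give it a second chance.

Let $g,g'$ be the ring edges that meet the two neighbors of $q$ and do not meet $q$. Fix an event of probability exactly $\frac16$, depending on the order and an independent coin, on which the block of $q$ comes after the blocks of $g,g'$, and these edges are decided in different steps or join the same two blocks. It exists by Fact \ref{order} (for the same two blocks the order has probability $\frac13$). On this event, if $q$ and one of its neighbors are unused at the end, we add the edge between them. The events of two ports at distance at most $2$ are disjoint, so these additions do not interfere.

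\begin{lemma}\label{boost}
The second chance raises the probability that $q$ is used by at least $\frac1{48}$. It raises the probability of each edge at $q$ by at most $\frac1{24}$.
\end{lemma}
\begin{proof}
On the event, an edge is added precisely when exactly one of $g,g'$ is selected and the coin of $q$'s block rejects the one available edge. If $g,g'$ join the same two blocks, they exclude each other, so exactly one is selected with probability at least $\frac12$. Otherwise the later one is available with probability at least $\frac12$, and then exactly one is selected with probability $\frac12$. The gain is thus at least $\frac16\cdot\frac14\cdot\frac12$. A given edge gains at most $\frac16\cdot\frac12\cdot\frac12$.
\end{proof}

\section{Dealing with triangles}\label{triangles}
Exactly one edge of a bare triangle is selected: if its first edge is rejected, the other two are available and conflict. By symmetry each of its ports is unused with probability $\frac13$, which is slightly too much.

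\subsection{Rotations}
A {\bf rotation} of a tooth deletes it, and each triangle with a port on this tooth takes exactly its two edges at that port.

One kind of component is treated separately. A {\bf prism} consists of two bare triangles joined by three blocks, at least one of which is a single edge. With probability $0.9$ we leave a prism unchanged. With probability $0.1$ we replace its edges by the Hamiltonian cycle of the prism that avoids that single edge.

Color the teeth of all other triangles greedily with $1,\dots,5$, so that the teeth of one triangle get different colors. Draw a {\bf mode} uniformly from $1,\dots,10$. A tooth is {\bf ready} if its color is the mode and each of its ends that lies on a bare triangle is unused.

A tooth that joins two bare triangles is rotated whenever it is ready. Apply Fact \ref{order} to its block and the two opposite triangle edges. In the orders described there both edges are available, so both are selected with probability $\frac14$. The rotation therefore has probability between $\frac1{240}$ and $\frac1{30}$.

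Any other colored tooth is ready with probability exactly $\frac1{10}$ or $\frac1{30}$. Using an independent coin we rotate it, only when it is ready, with probability $0.03$ if it meets a crowded triangle and $0.01$ otherwise.

\subsection{Triangles with buds}
Consider a triangle with one bud $A$ and ordinary ports $p,q$, whose teeth are rotated with probabilities $r_p,r_q\in\{0.01,0.03\}$. The edge $pq$ is always available. So with probability $0.4$ it is selected and the mode differs from the colors of both teeth. On a part of this event of probability $0.34-r_p-r_q$ the triangle takes $pq$ alone. If neither this nor a rotation occurs, it takes $Ap$ alone or $Aq$ alone, each with probability $0.33$. Then $p$ and $q$ have deficit $0.33$, and each edge at $A$ has probability between $0.34$ and $0.36$.

In a crowded triangle let $L$ be the ordinary port if there is one, and otherwise a large bud, which exists by Lemma \ref{walklemma}(c). Let $A,B$ be the other two nodes. We are in case I if $L$ is ordinary or its two edges end at the same vertex inside it, and in case II otherwise. The triangle takes edges with the following probabilities.
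\begin{center}
\begin{tabular}{c|cccc|c}
 & $AB$ & $LA$ & $LB$ & $LA$ and $LB$ & $\eps$\\ \hline
case I & $0.33$ & $0.32$ & $0.32$ & $0.03$ & $0.01$\\
case II & $0.36$ & $0.32$ & $0.32$ & $0$ & $0.02$
\end{tabular}
\end{center}
For ordinary $L$, the fourth column is the rotation of its tooth. One edge of $A$, its {\bf strong} edge, has probability $0.34+\eps$. Its other, {\bf weak}, edge has probability $0.34-\eps$. Within the event that only the strong edge is taken we fix a part of probability $\eps$, on which $A$ is {\bf offered} its weak edge as well. We do the same for $B$, on a disjoint event. Section \ref{fill} decides which offers are accepted.

\subsection{The skeleton}
Every $1$-edge at a bud that is not a tooth of a triangle is deleted independently with probability $0.01$. We call the resulting edge set, with its offers, the {\bf skeleton}.

We unfold it in the reverse order of the folds. Each free choice is made by an independent coin, biased so that the two $\frac12$-edges become as nearly equally likely as possible. Finally we delete a uniformly random edge from each cycle.

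\begin{lemma}\label{skeleton}
The result is a forest on the ordinary vertices and buds, even if all offers are accepted. Ordinary vertices have degree at most $2$, and buds outside crowded triangles have degree at most $1$. Moreover:
\begin{itemize}
\item[(a)] (F1) holds for ordinary vertices, and (F2) for tight pairs and triples of them;
\item[(b)] every $\frac12$-edge has probability at most $\frac12$;
\item[(c)] every edge $e$ at a bud, other than an edge of a crowded triangle, has probability between $0.68x_e$ and $0.99x_e$.
\end{itemize}
\end{lemma}
\begin{proof}
A rotation in a bare triangle subdivides a selected edge by a vertex whose tooth has been deleted. Every other added edge outside the prisms lies in a tree that meets the rest of the graph in at most one node. So the only cycles are the cycles of $1$-edges and the Hamiltonian cycles of prisms. Their unfolded vertex sets have $d=0$, and hence at least seven vertices. The degree bounds hold by construction.

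(a) Unfolding increases no deficit, and the deficits are at most
\begin{center}
\begin{tabular}{ll}
$\frac27$ & on a cycle of $1$-edges,\\
$0.9\cdot\frac13+0.1\cdot\frac27$ & in a prism,\\
$0.06$ & at any other inner vertex of a block,\\
$\frac13-\frac1{240}$ & on any other bare triangle,\\
$0.33$ & on a triangle with a bud,\\
$\frac13-\frac1{64}-\frac1{48}+0.03$ & at a loaded port,\\
$\frac13-\frac1{64}+0.01$ & at any other port of a long ring.
\end{tabular}
\end{center}
None of these exceeds $0.33$. Every $1$-edge, including those made by folds, is lost with probability at most $\frac17$. This settles tight pairs, tight triples with two $1$-edges, and folded triples.

It remains to see that a tight triple with $x_{uv}=1$ and $x_{up}=x_{vp}=\frac12$ is indeed folded. It cannot survive in the reduced graph, so consider the first fold that shrinks one of its vertices. A fold that shrinks $u$ or $v$ folds $uv$, and it uses $up,vp$ because rings are odd. A fold that shrinks $p$ into $m$ creates the $1$-edge $mu$, say. Then $m$ and $v$ are adjacent partners, and a knot would have been reported.

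(b) In the reduced graph every $\frac12$-edge has probability at most $\frac38+\frac2{24}=\frac{11}{24}$. When $mp$ is unfolded, each of $up,vp$ is forced only when a particular $\frac12$-edge of $m$ is present. The bound follows by induction.

(c) In the reduced graph this follows from Lemmas \ref{long} and \ref{boost} and the construction. Let $mp$ come from a fold, with $p$ a bud. It is present with probability between $0.97$ and $0.99$. If $m$ is a port of the reduced graph, each of $up,vp$ is forced with probability at most $\frac{11}{24}$. Otherwise $m$ is an inner vertex of a block and $mp$ is deleted by its own coin, so each is forced with probability at most $0.99\cdot\frac12$. In both cases $up$ and $vp$ become equally likely.
\end{proof}

\bigskip
\noindent{\bf\Large Appendix}

\section{Filling the simple buds}\label{fill}
The choices in this section and the next serve only to define $F$. The algorithm replaces them by the best possible ones (Section \ref{alg}).

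\subsection{Types}
When step 2 shrinks a set $S$, consider the graph formed by $S$ and one simple bud $O$ that represents all other nodes, with parallel edges merged. The current vector lies in the polytope $Q$ of this graph. We fix a representation of it as a convex combination of extreme points, the {\bf types} of $S$, with coefficients $\lambda_i$. A knot shrunk in step 4 has itself as its only type.

A type has two {\bf doors}: one at the end in $S$ of each $\frac12$-edge to $O$, or both at the end of a $1$-edge to $O$. A pair or triple in $S$ that is tight when $S$ is shrunk is tight in every type.

\begin{lemma}\label{types}
Every type contains a knot $R\subseteq S$, and one of the following holds.
\begin{itemize}
\item[(T0)] $R=S$, and the doors are at $u$ and $v$.
\item[(T1)] $S\setminus R=\{q\}$. Both edges leaving $R$ end at $q$, and both doors are at $q$.
\item[(T2)] $S\setminus R$ is a $1$-edge $qq'$. Each of $q,q'$ has one edge to $R$ and one door.
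\item[(T3)] $S\setminus R$ is a $1$-edge $qq'$. Both edges leaving $R$ end at $q'$, and both doors are at $q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $|S|\le6$, and suppose that the reduction of the type reports no knot. The total value of the type is $|S|+\frac12$, so the number of rings is odd. There are at most seven nodes, so there is one ring. Each port has a partner, except for at most one whose block contains $O$. Partners are at distance at least $3$, so the ring is $O,1,\dots,6$. The partner of $4$ must be $1$ and that of $3$ must be $6$. This gives a twist, a contradiction.

So there is a knot $R$, and $|S\setminus R|\le2$. Each of $R$ and $O$ sends value at most $1$ to $S\setminus R$. The degree equations leave only the listed cases.
\end{proof}

Suppose that the two doors of a type are used on disjoint events of probabilities $p_1,p_2$, and put $p_0=1-p_1-p_2$. A used door contributes $1$ to the degree of its vertex. A {\bf filling} is a random linear forest in $S$, drawn jointly with these events, that keeps all degrees at most $2$. It is {\bf sound} if it satisfies (F2) and (F3) inside $S$ with respect to the type.

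In a knot every $1$-edge lies in both $C$ and $P$, and every tight triple spans two edges of each. Consider a filling that takes either $P$, or $C$ with some edges deleted. It is sound if each edge is deleted with probability at most $0.165$ and each of the two options has probability at most $\frac56$. All probabilities below are absolute, not conditional. For a knot we also write $p_u,p_v$ for $p_1,p_2$.

\begin{lemma}\label{square}
Consider a knot with four vertices. Let $t\in\{0.15,0.165\}$ and $p_u,p_v\in[1-4t,3t]$. There is a sound filling by Hamiltonian paths with all deficits at most $2t$. When a door is used, call the other end of the path free. For $t=0.165$ we also have:
\begin{itemize}
\item[(a)] Let $p_u=0.34+\eps$ with $0<\eps\le0.02$, and let $z\ne u$. If $uv\in C$ and $z$ is opposite to $u$ on $C$, the deficit of $z$ can be made at most $0.33-\eps$. Otherwise, with probability at least $\eps$, door $u$ is used and $z$ is free. This can be arranged for both doors at once.
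\item[(b)] Let $p_u=p_v=0.34$. Each vertex is free with probability at least $0.165$.
\end{itemize}
\end{lemma}
\begin{proof}
We describe the rule for door $u$; door $v$ is symmetric. In all cases not mentioned we take $P$.

Let $C=ubcv$. When $u$ is used, take $C-ub$ with probability $t$. When no door is used, take $C-bc$ with probability $\min(t,p_0)$. The deficit of $b$ is $t+\min(t,p_0)\le2t$. That of $v$ is $\max(p_u-t,\,1-p_v-2t)\le2t$. Door $u$ makes $b$ free with probability $t$ and $v$ free with probability $p_u-t\ge t$. This gives (b), and (a) for $z\in\{b,v\}$.

For $z=c$, note that the deficits of $u$ and $c$ add up to $1-p_u=0.66-\eps$. Replacing $C-cv$ by $P$ when $v$ is used moves deficit from $c$ to $u$. Doing so with probability at most $\eps$ gives the claim. Afterwards $c$ is still free with probability at least $0.145$, so the claim for the other door is not affected.

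Now let $C=uavb$. When no door is used, delete a uniformly random edge of $C$. When $u$ is used, take each of $C-ua$ and $C-ub$ with probability $t-p_0/4$. Every edge of $C$ is deleted with probability $t$. The deficits of $a,b$ are $2t$, and that of $v$ is $1-p_v-2t\le2t$. Door $u$ makes each of $a,b$ free with probability $t-p_0/4$, and $v$ with probability $p_u-2t+p_0/2$. In (a) we have $0.145\le p_0\le0.32$, so these numbers exceed $0.08$. In (b) we have $p_0=0.32$, and each vertex is free with probability $0.17$.
\end{proof}

\begin{lemma}\label{large}
Let $|S|\ge5$ and $p_1,p_2\in[0.32,0.495]$. Every type has a sound filling with all deficits at most $0.33$, except that in (T3) the deficit of $q$ is $p_0$. If a door at a vertex $y$ has probability at most $0.45$, then
\begin{itemize}
\item[(a)] all vertices other than $y$ have deficit at most $0.3$;
\item[(b)] with probability $0.015$ this door can admit a second edge at $y$. This raises each deficit by at most $0.015$, leaves that of $y$ unchanged, and keeps the filling sound, even if done at both doors.
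\end{itemize}
\end{lemma}
\begin{proof}
{\it Type (T0).} Again we take $P$ in all cases not mentioned.

Suppose that $uv\in C$. When $u$ is used, delete the other edge of $C$ at $u$ with probability $0.165$. When no door is used, delete each of two fixed edges of $C$ that avoid $u,v$ with probability $\min(0.13,p_0/2)$. The deficit of $v$ is $\max(p_u-0.165,\,0.575-p_v)$. This is at most $0.33$, and at most $0.3$ if $p_u\le0.45$. Vertices other than $u,v$ have deficit at most $0.295$.

Suppose that $uv\notin C$. When $u$ is used, delete each edge of $C$ at $u$ with probability $0.13$. When no door is used, delete one fixed edge that avoids $u,v$ with probability $\min(0.13,p_0)$. The deficit of $v$ is $\max(p_u-0.26,\,0.61-p_v)\le0.29$. Vertices other than $u,v$ have deficit at most $0.26$.

For (b), take outcomes in which $u$ is used and one edge of $C$ at $u$ is deleted, and delete the other as well. No edge is then deleted with probability above $0.165$.

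\smallskip
{\it The other types.} To attach $R$ will mean to take each of its two leaving edges with probability $0.45$, on disjoint events, and to fill $R$ with deficits at most $0.3$. Lemma \ref{square} with $t=0.15$, or the case (T0), provides such a filling. By Fact \ref{cross} all tight triples lie in $R$.

In (T3) take $qq'$ and attach $R$. The deficit of $q'$ is $0.1$.

In (T2) take $qq'$ and attach $R$, never through the vertex of a used door. This is possible as $p_1,p_2\le\frac12$. The deficits of $q,q'$ are at most $1-0.32-0.45=0.23$.

In (T1) with $p_0<0.13$, attach $R$. The deficit of $q$ is $p_0+0.1\le0.23$.

In (T1) with $p_0\ge0.13$, fix an event of probability $0.13$ on which no door is used. On it take $qu$, $qv$ and $P$ without its second edge. Outside it take $qu$ or $qv$, each with probability $0.435$. Together with $qu$ take $P$, except that with probability $0.16$ we take $C$ without a uniformly random one of its edges at $u$ other than $uv$; likewise for $qv$. The deficits are $p_0-0.13\le0.23$ at $q$, $0.275$ at $u,v$, and at most $0.16+0.13$ elsewhere. A $1$-edge is lost with probability at most $0.16$, a tight triple loses at most $0.29$, and no $\frac12$-edge has probability above $0.68$.

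In these three types we obtain (b) by deleting the edge of the filling at $y$, if there is one. It is $qq'$ or an edge leaving $R$.
\end{proof}

\subsection{Matching the types to the skeleton}
Let $S$ be a simple bud, possibly inside a cluster. Each $\frac12$-edge of the final unfolded graph that leaves $S$ is a {\bf contact} of $S$. Each such $1$-edge counts as two contacts, and a fair coin assigns its use to one of them. An edge $e$ that leaves $S$ but ends up inside a cluster counts as $2x_e$ contacts. In Section \ref{clusters} such an edge will be taken with probability $0.68x_e$, that is, $0.34$ per contact.

Condition on the walk up to the creation of $S$, and let $d_y$ be the value that leaves $S$ at $y$ at that time. By the martingale property the expected number of contacts at $y$ is $2d_y$. This is also the sum of $\lambda_i$ over all doors at $y$. Whenever a contact at $y$ is used, we draw a door at $y$, each door of type $i$ with probability $\lambda_i/(2d_y)$.

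Each contact has a {\bf label}, which records its probability $p$ of being used and its role in the list below. For contacts in the final graph, $p$ is conditional on the whole walk. A contact is {\bf plain} if $p\in[0.34,0.495]$ and it has no further role. By Lemma \ref{skeleton}(c), only crowded triangles give other labels. Let $X$ be a bud of such a triangle, and let its two edges end at the vertices $y,z$ inside it. An offered edge that is accepted at its other end counts as used at $X$.
\begin{enumerate}
\item If $y,z$ lie in different simple buds of the cluster $X$, then $X$ accepts its offer. Both contacts are plain.
\item If $y=z$ and $X\ne L$, then $X$ refuses, and a fair coin assigns each use to one of the two contacts. Both are plain.
\item If $y\ne z$ lie in the same square, with the strong edge at $y$, then the strong contact {\bf helps} $z$ by $\eps$. The offer is accepted exactly when the second alternative of Lemma \ref{square}(a) holds for the drawn door. The weak contact is declared used on an additional event on which $X$ has no edge, so that it becomes plain with $p=0.34$. This overestimates the expected degree of $z$ by at most $\eps$.
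\item If $y\ne z$ and $X$ is large, then $X$ refuses any offer. Both contacts are {\bf short}. They have $p\in[0.32,0.36]$, and each helps the vertex of the other by $0.015$.
\item If $y=z$ and $X=L$, then a fair coin assigns each use to one of the two contacts. Each has $p=0.335$ and carries a second edge with probability $0.015$.
\end{enumerate}
Acceptance depends only on the drawn door, whose law does not depend on the labels. So the labels are well defined.

\begin{lemma}\label{glue}
The bud $S$ can be filled so that (F1), (F2) and (F3) hold inside $S$, with respect to the vector at its creation.
\end{lemma}
\begin{proof}
Let $2d_y\nu_y(\ell)$ be the expected number of contacts at $y$ with label $\ell$. Consider the following model. Draw type $i$ with probability $\lambda_i$. For each of its doors, at $y$ say, draw a label from $\nu_y$ independently. Use the doors with the probabilities on their labels, and fill $S$ by Lemma \ref{square} with $t=0.165$ or by Lemma \ref{large}. Accepted offers are placed on outcomes where $z$ is free, and second edges on the outcomes of Lemma \ref{large}(b).

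A given door of type $i$ at $y$ is used with label $\ell$ with probability $\lambda_i\nu_y(\ell)p(\ell)$, both in the model and in reality. The same holds for offers and second edges. We may therefore draw the filling from the model, conditioned on what we observe at $S$, and compute all expectations in the model. Soundness gives (F2) and (F3).

If $S$ is a square, Lemma \ref{square}(a) shows that the deficit of $z$ is at most $0.33$ minus the help that $z$ receives. In expectation this help pays for the overestimate in case 3.

Let $S$ be large. A door that helps another vertex or carries a second edge has $p\le0.36$. It places a burden of at most $0.015$ on each other vertex, and by Lemma \ref{large}(a) that vertex has $0.03$ to spare, enough for both doors. In (T3) the deficit $1-p_1-p_2$ of $q$ exceeds $0.33$ by at most $0.015$ per short door. So the deficit of any $z$, plus the help it receives, is at most $0.33$ plus $0.015$ times the number of short doors at $z$. Short contacts at $z$ correspond one-to-one to contacts that help $z$, so the two terms cancel in expectation.
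\end{proof}

\section{Filling the clusters}\label{clusters}
We treat the clusters from the outermost inwards. Fix one, with members $A,B,D$, and condition on the walk up to its creation. Let $x(A,B)$ be the value between $A$ and $B$, and let $\tau=x(A,B)+x(A,D)+x(B,D)\in[1.46,1.5]$. Each of the three terms is at least $0.46$.

By Lemma \ref{walklemma}(b), the expected number of contacts leaving the cluster is at most $0.16$. So it is entered from outside (declared uses included) with probability at most $0.08$. Two different members are entered at once only through an offer accepted in case 1. This has some probability $\omega\le0.02\cdot0.08$.

\begin{lemma}\label{cluster}
Each edge $e$ between two members can be taken with probability exactly $0.68x_e$, so that the taken edges form a forest on the members and avoid every member entered from outside. Each member gets at most one of them, except that a square created just before the cluster may get one at each end of its filling. The conclusion of Lemma \ref{glue} is not affected.
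\end{lemma}
\begin{proof}
Put $\eta=\max(0,\,0.68\tau+\omega-1)\le0.022$. If $\eta>0$, then $\tau>1.46$, and we let $D$ be the square created in the preceding step. Otherwise $D$ is any member.

We first fix the distribution at $D$. It is entered from outside according to the given law. On further disjoint events it takes each edge $e$ to $A\cup B$, with probability $0.68x_e$.

Suppose that $\eta>0$. Include in the label of each contact of $D$ whether it leads to $A$, to $B$ or outside, and fill $D$ by the model of Lemma \ref{glue}. With probability at least $0.84$ no door leads outside. So one of the combinations $AA$, $BB$, $AB$ has probability at least $0.28$, and by symmetry we may assume that it is $AA$ or $AB$. Let $f(z)$ be the probability that an edge to $A$ is taken and $z$ is free. Let $g(z)=0.68\,x(z,B)$. We claim that
\[
\sum_{z\in D}\min(f(z),g(z))\ge0.165\cdot0.28>\eta .
\]
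For $AA$, Lemma \ref{square}(b) gives $f(z)\ge0.165\cdot0.28$ for all $z$, and some $z$ has $g(z)\ge0.68\cdot0.46/4$, which is larger. For $AB$, consider a labeled type whose door to $B$ is at $z$. Here $z$ is free only when the door to $A$ is used. So the type contributes at least $0.165$ times its probability to both $f(z)$ and $g(z)$. This proves the claim.

Choose $h\le\min(f,g)$ with sum $\eta$. For each $z$, with probability $h(z)$ remove the edge from $z$ to $B$ in an outcome where it is taken. With the same probability add such an edge, drawn in proportion to $x$, in an outcome counted by $f(z)$. The fillings are not changed and every edge keeps its probability, so all expectations stay the same.

For every $\eta\ge0$, the member $D$ now has no edge to $A\cup B$ with probability
\[
1-0.68\,(x(A,D)+x(B,D))+\eta\ \ge\ 0.68\,x(A,B)+\omega .
\]
Each of the events ``$D$ has only an edge to $A$'', ``$D$ has only an edge to $B$'' and ``no contact of $D$ is used'' has probability above $0.2$. We can therefore couple the distribution at $D$ with the outside so that
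\begin{itemize}
\item if only $A$ is entered from outside, then $D$ has only an edge to $B$, and symmetrically;
\item if $A$ and $B$ are both entered, then no contact of $D$ is used.
\end{itemize}
Whenever $D$ has no edge to $A\cup B$ and at most one member is entered, $A$ and $B$ have no edges. This has probability at least $0.68\,x(A,B)$, which leaves room to take the edges between $A$ and $B$ on disjoint events.
\end{proof}

\section{The algorithm}\label{alg}
\begin{proof}[Proof of Theorem \ref{round}]
Let $F$ consist of the forest of Lemma \ref{skeleton}, the accepted offers, the edges of Lemma \ref{cluster} and the fillings. It has no cycle, since we have a forest at every level of shrinking, and its degrees are at most $2$. Properties (F1) and (F2) follow from Lemmas \ref{walklemma}(a), \ref{skeleton}(a) and \ref{glue}. By Lemmas \ref{skeleton}(b), \ref{glue} and \ref{cluster}, an edge is taken with probability at most $\frac53$ times its last value, conditioned on the walk up to the moment when this value is fixed. The martingale property then gives (F3).

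The algorithm runs the walk and draws the skeleton, for which all probabilities are explicit. It unfolds the cycles of the skeleton, where no choice is free, and deletes a random edge from each. It makes all remaining choices so as to maximize the weight, as follows.

For every bud and every set $J$ of at most two edges leaving it, we compute a heaviest admissible set of edges inside it, if one exists.
\begin{itemize}
\item For a simple bud with at most six vertices, try all edge sets. For a larger knot, try $P$, and $C$ without one or two edges. Keep the forests that have degree at most $2$ together with $J$.
\item For a cluster, try all forests of at most two edges on its members that give each member at most two edges together with $J$, and use the values computed for the members.
\end{itemize}
A crowded triangle has at most one offer, and we take the better of accepting and refusing it. The free choices in unfolding are optimized by dynamic programming. The state of a folded vertex $m$ tells which of its two $\frac12$-edges are used. Together with the choice between $up$ and $vp$, it determines the states of those of $u,v,p$ that are folded, and the set $J$ of $p$ if $p$ is a bud.

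This takes polynomial time. Every candidate is a linear forest, and for each skeleton the candidates include all possible values of $F$. So the expected weight of the result is at least $\mathbb E\,w(F)$.
\end{proof}

\end{document}
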